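# THE SCORES FOR WHICH L-STATISTICS OBEY THE MARCINKIEWICZ–ZYGMUND LAW UNDER A MOMENT CONDITION ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1<p<2$ and $p\le s<\infty$. We determine the score functions whose L-statistics, with integrated weights, obey the Marcinkiewicz–Zygmund law of order $p$ for every function $g\in L^s$ of the uniform order statistics. They are the scores with Ditzian–Totik smoothness $2-2/p$ in the conjugate space, and they must also be bounded if $s=p$. For any other score the rate fails for some $g$, even in probability. If the score varies with $n$ in a bounded subset of this class, the law persists when $s>p$. When $s=p$, the moment condition needs an extra factor $\log^{p-1}$, and this order is sharp.

*Key Words and Phrases:* L-statistics, strong law, Kantorovich polynomials, modulus of smoothness.

*AMS Subject Classification:* 60F15, 62G30, 41A36.

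## 1. Introduction.

Let $(\xi_i, i\ge1)$ be i.i.d. uniform $(0,1)$ variables, let $1<p<2$, and put $\theta=1-1/p$. By the Marcinkiewicz–Zygmund law, $n^{-1}\sum_{i\le n}g(\xi_i)-\int g=o(n^{-\theta})$ almost surely for every $g\in L^p(0,1)$. No regularity of $g$ is needed. We ask which L-statistics share this property.

Let $\xi_{n1}<\dots<\xi_{nn}$ be the order statistics and $\Gamma_n$ the empirical distribution function. Put $Q_n(u)=\xi_{ni}$ for $(i-1)/n<u\le i/n$. For a score function $J$, define

$$L_n(J,g)=n^{-1}\sum_{i=1}^n c_{ni}\,g(\xi_{ni})=\int_0^1 J\cdot(g\circ Q_n),\qquad c_{ni}=n\int_{(i-1)/n}^{i/n}J .$$

The law in question is

$$D_n(J,g):=L_n(J,g)-\int_0^1Jg=o(n^{-\theta})\quad\text{almost surely.}\tag{1}$$

Bose (1996), following Wellner (1977), obtained this rate for scores which may depend on $n$. His Theorem 2 bounds the growth and the variation of $g$, and it loses an $\varepsilon$ in the order of the moment. His Propositions 1–4 treat monotone $g$ and smoother scores, for which the loss can be avoided. This raises the question of exactly how much smoothness of $J$ will remove the loss and the variation condition together.

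Without a rate, van Zwet (1980) showed that $D_n\to0$ almost surely whenever $J$ and $g$ lie in conjugate Lebesgue spaces. Mason (1982) and Norvaiša (1994) studied necessary conditions for the ordinary law. For monotone $g$, further rates are in Zähle (2014). If $g\in L^p$ is monotone and $J$ is bounded, (1) follows from the law for the Wasserstein distance in Dedecker and Merlevède (2019, Corollary 4.1).

For arbitrary $g$, the closest work known to us is Li, Rao and Tomkins (2001) and Li, Liu and Rosalsky (2008). They take $J$ Lipschitz and compare $L_n$ with a sample mean. With the Chung–Smirnov law, such a comparison gives (1) for all $g\in L^p$ when $J$ is Hölder of order greater than $2\theta$. At order $2\theta$ it loses a factor $(\log\log n)^\theta$.

For each $s\in[p,\infty)$ we give a necessary and sufficient condition on $J$ for (1) to hold for all $g\in L^s$ (Theorem 2). No iterated logarithm appears in it. The reason is that, at sample size $n$, the nonlinear part of $D_n$ is governed by the oscillation of $g$ at scales near $n^{-1/2}$, and a finite power of these oscillations is summable over the scales. For $s=\infty$ the theorem is false (Example 4).

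Theorem 3 treats bounded sequences of scores from our class. For these the $\varepsilon$ cannot be removed, and we find the logarithmic factor which replaces it. The function $g$ is fixed throughout, and our negative results concern general $g$, not monotone $g$.

## 2. A Uniform Linearization Theorem.

Fix $s\in[p,\infty)$ and let $1/r+1/s=1$. Then $1/r\ge\theta$, with equality only when $s=p$. We write $\|\cdot\|_v$ for the norm of $L^v(0,1)$, and $[Y]_v=(E|Y|^v)^{1/v}$ for a random variable $Y$. Note that $\sum_m[Y_m]_v^v<\infty$ implies $Y_m\to0$ almost surely. Put $P_nf=n^{-1}\sum_{i\le n}f(\xi_i)$ and $\nu_n(f)=P_nf-\int f$.

Let $\varphi(t)=\sqrt{t(1-t)}$. For $J\in L^r$, define

$$K(J,\delta)=\inf_\psi\{\|J-\psi\|_r+\delta\|\varphi\psi'\|_r\},$$

where $\psi$ is locally absolutely continuous on $(0,1)$. Put

$$\|J\|_{(m)}=\|J\|_r+\max_{0\le j\le m}4^{\theta j}K(J,2^{-j}),$$

**with $\|J\|_\infty$ added to the right side when $s=p$.** Let $\mathcal J=\mathcal J(p,s)$ be the class of $J$ for which $\|J\|_{\mathcal J}=\sup_m\|J\|_{(m)}$ is finite.

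By Ditzian and Totik (1987, Theorem 2.1.1), for small $\delta$ the quantity $K(J,\delta)$ is comparable to

$$\omega(J,\delta)=\sup_{0<h\le\delta}\|J(\cdot+h\varphi/2)-J(\cdot-h\varphi/2)\|_r .$$

Here the difference is taken as zero if an argument leaves $[0,1]$. Thus $J\in\mathcal J$ means that $\omega(J,\delta)=O(\delta^{2\theta})$ and, if $s=p$, that $J$ is bounded. We use this form only in the examples.

**Partitions.** Let $t_{jk}=\sin^2(\pi k/2^{j+1})$. The partition $\mathcal P_j$ has cells $I_{jk}=(t_{j,k-1},t_{jk}]$, $1\le k\le 2^j$. Let $\lambda_j$ and $\kappa_j$ be the step functions equal on $I_{jk}$ to $|I_{jk}|$ and $\min(k,2^j+1-k)$ respectively. Since $|I_{jk}|=\sin(\pi/2^{j+1})\sin(\pi(2k-1)/2^{j+1})$, we have, for $j\le m$,

$$\begin{gathered}\lambda_j\asymp4^{-j}\kappa_j\asymp2^{-j}\varphi+4^{-j},\qquad C^{-1}4^{j-m}\lambda_j\le\lambda_m\le C2^{j-m}\lambda_j,\\ |I_{m,k+z}|\le C(1+|z|)|I_{mk}|.\end{gathered}\tag{2}$$

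Let $\Pi_j$ denote averaging over the cells of $\mathcal P_j$. Put $d_0=\Pi_0$ and $d_j=\Pi_j-\Pi_{j-1}$.

For $\psi$ absolutely continuous on $[0,1]$, put $|\psi|_j=\|\psi\|_r+\|\lambda_j\psi'\|_r$. For $I\in\mathcal P_j$,

$$\sup_I|\psi|+\int_I|\psi'|\le\frac2{|I|}\int_I(|\psi|+\lambda_j|\psi'|).\tag{3}$$

In particular, $\|\psi\|_\infty\le C4^{j/r}|\psi|_j$.

**Lemma 1.** *For $J\in L^r$ and $j\ge0$ there is an absolutely continuous $\psi_j$ on $[0,1]$ with $\|\psi_j\|_\infty\le\|J\|_\infty$ and*

$$\|J-\psi_j\|_r+\|\lambda_j\psi_j'\|_r\le CK(J,2^{-j}).$$

*Proof.* If $K(J,2^{-j})=0$, then $J$ is constant. Otherwise take $\psi$ attaining the infimum within a factor 2. Let $x=4^{-j-1}$, and replace $\psi$ by $\psi(x)$ on $[0,x]$ and by $\psi(1-x)$ on $[1-x,1]$. By Hardy's inequality,

$$\int_0^x|\psi-\psi(x)|^r\le r^r\int_0^x|t\psi'(t)|^r\,dt,$$

so the change has $L^r$ norm at most $C2^{-j}\|\varphi\psi'\|_r$. On $[x,1-x]$ we have $\lambda_j\le C2^{-j}\varphi$. Finally, truncate at $\pm\|J\|_\infty$. □

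Fix such approximants for each $J$. Put $\chi_0=\psi_0$ and $\chi_j=\psi_j-\psi_{j-1}$. Then

$$\|J-\psi_j\|_r+\|\lambda_j\psi_j'\|_r+|\chi_j|_j\le C4^{-\theta j}\|J\|_{(j)}.\tag{4}$$

For $m\ge1$, let $\Lambda_m=\{n:4^{m-1}<n\le4^m\}$ and $g_m=g\,1(|g|^s\le4^m)$.

**THEOREM 1.** *For every $g\in L^s$, as $m\to\infty$,*

$$\sup_{\|J\|_{\mathcal J}\le1}\ \max_{n\in\Lambda_m}|D_n(J,g)-\nu_n(\psi_mg_m)|=o(4^{-\theta m})\quad\text{almost surely.}$$

The proof needs three more lemmas. Let $\rho=\max(2,s)$ and $\beta(v)=\min(1/2,1-1/v)$. Note that $\beta(s)>\theta$ if $s>p$. Fix $a>s$ so close to $s$ that $\alpha=1/s-1/a$ and $\beta=\beta(a)$ satisfy

$$\beta>2\alpha,\qquad\text{and also }\ \beta-\alpha>\theta\ \text{ if } s>p.$$

Since $\int\kappa_j^{-\beta/\alpha}\le C4^{-j}\sum_k k^{1-\beta/\alpha}\le C4^{-j}$, Hölder's inequality gives

$$\|f\|_s\le C4^{-\alpha j}\|\kappa_j^\beta f\|_a.\tag{5}$$

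The letter $H$ always denotes an interval. For i.i.d. real variables $\eta_i$ and $v>1$,

$$E\max_{n\le N}\sup_H\Big|\sum_{i\le n}\big((h1_H)(\eta_i)-E(h1_H)(\eta_1)\big)\Big|^v\le C\,E\Big(\sum_{i\le N}h^2(\eta_i)\Big)^{v/2}.\tag{6}$$

To see this, apply Doob's inequality and symmetrize. Then condition on the $\eta_i$, sort them, and use the inequalities of Lévy and Khintchine.

For $j\le m$, let $W_{mj}(h)=\|F\|_s$, where $F$ is the step function whose value on $I\in\mathcal P_j$ is

$$F_I=|I|^{-1}\max_{n\in\Lambda_m}\sup_{H\subset I}|\nu_n(h1_H)|.$$

Integration by parts on each cell, (3) and Hölder's inequality give

$$|\nu_n(\psi h)|\le2|\psi|_j\,W_{mj}(h),\qquad n\in\Lambda_m.\tag{7}$$

**Lemma 2.** *Let $0\le j\le m$.*

(i) $[W_{mj}(h)]_s\le C4^{-\beta(s)(m-j)}\|h\|_s$.

(ii) $[W_{mj}(h)]_a\le C4^{-(\beta-\alpha)(m-j)}4^{-\alpha m}\|h\|_a$.

(iii) *If $h=\Pi_ih$ with $i\le j$, then* $[W_{mj}(h)]_\rho\le C2^{j-m}2^{(i-j)/(2s)}\|h\|_s$.

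*Proof.* Let $M$ be the number of the first $4^m$ observations which fall in $I\in\mathcal P_j$. It is binomial, and its mean $4^m|I|$ is bounded away from zero. Hence $[M]_v\le C_v4^m|I|$ for every $v$.

Given $M$, the expectation of $(\sum_{i\le 4^m}(h^21_I)(\xi_i))^{v/2}$ is at most $M^{\max(1,v/2)}|I|^{-1}\int_I|h|^v$. Since $\max(1,v/2)=v-v\beta(v)$, (6) gives the pointwise bound

$$[F]_v\le C(4^{m-j}\kappa_j)^{-\beta(v)}(\Pi_j|h|^v)^{1/v}.$$

Taking $v=s$ gives (i). Taking $v=a$ and using (5) gives (ii).

For (iii) take $v=\rho\ge s$. Minkowski's inequality gives $[W_{mj}(h)]_\rho\le C2^{j-m}\|\kappa_j^{-1/2}h\|_s$. A cell of $\mathcal P_i$ has length at least $C^{-1}4^{-i}$, and the integral of $\kappa_j^{-1}$ over it is at most $C2^{j-i}4^{-j}$. Therefore

$$\Pi_i(\kappa_j^{-s/2})\le(\Pi_i\kappa_j^{-1})^{1/2}\le C2^{(i-j)/2},$$

which proves (iii). □

We next bound the displacement of the order statistics. Fix $m$ and write $I_k=I_{mk}$ and $t_k=t_{mk}$. Identify a step function on $\mathcal P_m$ with its sequence of values, extended by zero.

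Let $\mathcal L$ be the $\sigma$-field which records the cell of each of $\xi_1,\dots,\xi_{4^m}$. Let $M_k$ be the number of these in $I_k$, and put $\zeta_k=M_k/(4^m|I_k|)$. Let $Z_k$ be the least integer $z\ge0$ such that

$$Q_n(I_k)\subset\bigcup_{|l-k|\le z}I_l\quad\text{for all }n\in\Lambda_m.$$

Both $\zeta_k$ and $Z_k$ are $\mathcal L$-measurable. We claim that each of their moments is bounded uniformly in $m$ and $k$. For $\zeta_k$ this was noted above.

Suppose that $Z_k>z\ge1$. Then for some $n\in\Lambda_m$, either $\Gamma_n(t_l)<t_k$ with $l=k+z<2^m$, or $\Gamma_n(t_l)>t_{k-1}$ with $l=k-z-1>0$. In both cases $|\Gamma_n(t_l)-t_l|$ exceeds the total length of $z$ consecutive cells adjoining $t_l$. Put $l'=\min(l,2^m-l)\ge1$. The values of $\kappa_m$ form a positive concave sequence, so this length is at least $C^{-1}4^{-m}zl'$.

On the other hand, $4^mt_l(1-t_l)\asymp l'^2$. The inequalities of Doob and Rosenthal therefore give

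$$\Big[\max_{n\in\Lambda_m}|\Gamma_n(t_l)-t_l|\Big]_v\le C_v4^{-m}l'.$$

Thus $P(Z_k>z)\le C_vz^{-v}$ for every $v\ge2$, which proves the claim.

Define the random operator

$$(TY)_k=\sum_{|z|\le Z_k}(1+|z|)\,|Y_{k+z}|.$$

Let $1\le v\le v'$ and $0\le\gamma\le1$. Suppose that $E(|Y_k|^{v'}\mid\mathcal L)\le(1+\zeta_k)^{v'}y_k^{v'}$ for constants $y_k\ge0$. Then

$$\big[\|\kappa_m^\gamma TY\|_v\big]_{v'}\le C\|\kappa_m^\gamma y\|_v.\tag{8}$$

Indeed, conditioning on $\mathcal L$ and applying Cauchy–Schwarz gives $[(TY)_k]_{v'}\le C\sum_z(1+|z|)^{-4}y_{k+z}$. By (2), a shift by $z$ multiplies the norm $\|\kappa_m^\gamma\,\cdot\|_v$ by at most $C(1+|z|)^2$. Minkowski's inequality now gives (8).

Put

$$X_k=|I_k|^{-1}\max_{n\in\Lambda_m}\sup_{H\subset I_k}|P_n(h1_H)|,$$

$$U_m(h)=\|TX\|_s,\qquad V_m(h)=\max_{n\in\Lambda_m}\|h\circ Q_n-h\|_s .$$

For absolutely continuous $\psi$, integration by parts gives

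$$R_n(\psi,h):=D_n(\psi,h)-\nu_n(\psi h)=-\int_0^1\psi'(u)\Big(\int_{\Gamma_n(u)}^uh\circ Q_n\Big)du .$$

Up to sign, the inner integral is a convex combination of two numbers $P_n(h1_H)$, where each $H$ lies in the closed interval with endpoints $u$ and $Q_n(u)$. By (2), its modulus is at most $C\lambda_m(u)\,TX(u)$. Hence, for $n\in\Lambda_m$,

$$|R_n(\psi,h)|\le C\|\lambda_m\psi'\|_r\,U_m(h),\qquad|D_n(\psi,h)|\le\|\psi\|_r\,V_m(h).\tag{9}$$

**Lemma 3.**

(i) $[U_m(h)]_s\le C\|h\|_s$.

(ii) *If $h=\Pi_ih$ with $i\le m$, then $[U_m(h)]_\rho\le C\|h\|_s$ and $[V_m(h)]_\rho\le C2^{(i-m)/s}\|h\|_s$.*

(iii) *If $h\in L^a$ and $\Pi_mh=0$, then $U_m(h)\le U'+U''$, where*

$$[U']_\rho\le C\sum_{i>m}2^{(m-i)/r}\|d_ih\|_s,\qquad[U'']_a\le C4^{-\alpha m}\|h\|_a .$$

*Proof.* Given $\mathcal L$, the observations in $I_k$, in order of arrival, are $M_k$ independent uniform points $\eta_1,\eta_2,\dots$ of $I_k$.

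(i) We have $X_k\le4(4^m|I_k|)^{-1}\sum_{l\le M_k}|h(\eta_l)|$. So $E(X_k^s\mid\mathcal L)\le(4\zeta_k)^s(\Pi_m|h|^s)_k$, and (8) applies.

(ii) Here $X_k\le4\zeta_k|h_k|$, so (8) gives the first bound. Next, $|h\circ Q_n-h|\le Tf$, where $f_k=|h_{k+1}-h_k|$ for $k<2^m$ and $f_{2^m}=0$. This function vanishes except on the last $\mathcal P_m$-cell of each cell of $\mathcal P_i$. By (2), $\|f\|_s^s\le C2^{i-m}\|h\|_s^s$. Apply (8) again.

(iii) Let $A_k(h)=|I_k|^{-1}\sup_{H\subset I_k}|\int_Hh|$. Then $X_k\le4\zeta_kA_k(h)+Y_k$, where

$$Y_k=\frac4{4^m|I_k|}\max_{N\le M_k}\sup_{H\subset I_k}\Big|\sum_{l\le N}\Big((h1_H)(\eta_l)-\frac1{|I_k|}\int_Hh\Big)\Big| .$$

Take $U'=4\|T(\zeta A(h))\|_s$ and $U''=\|TY\|_s$. By (6),

$$E(Y_k^a\mid\mathcal L)\le C(1+\zeta_k)^a(\kappa_m^{-a\beta}\Pi_m|h|^a)_k .$$

The bound for $U''$ follows from (5) and from (8) with $v=v'=a$ and $\gamma=\beta$.

Also by (8), $[U']_\rho\le C\|A(h)\|_s\le C\sum_{i>m}\|A(d_ih)\|_s$. The function $d_ih$ has integral zero on each cell of $\mathcal P_{i-1}$, so at most two such cells contribute to $\int_Hd_ih$. By Hölder's inequality and (2),

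$$\Big|\int_Hd_ih\Big|\le C(2^{m-i}|I_k|)^{1/r}\|1_{I_k}d_ih\|_s,\qquad H\subset I_k .$$

Summing over $k$ gives $\|A(d_ih)\|_s\le C2^{(m-i)/r}\|d_ih\|_s$. □

**Lemma 4.** *Let $g\in L^s$ and $\tau_m=4^{m/r}\|g-g_m\|_1$. For $v>s$, the series*

$$\sum_m4^mP(|g(\xi_1)|^s>4^m),\qquad\sum_m\tau_m,\qquad\sum_m4^{m(1-v/s)}\|g_m\|_v^v$$

*converge. In particular $(4^{-\alpha m}\|g_m\|_a)_m\in\ell^a$. Moreover, for every $\eta>0$,*

$$\Big(\sum_{i\ge0}2^{-\eta|i-m|}\|d_ig_m\|_s\Big)_m\in\ell^\rho.\tag{10}$$

*Proof.* In each of the three series, summation under the integral sign gives the bound $C\|g\|_s^s$.

By the square function inequality of Burkholder (1966),

$$\Big(\sum_i\|d_ig\|_s^\rho\Big)^{1/\rho}\le\Big\|\Big(\sum_i|d_ig|^2\Big)^{1/2}\Big\|_s\le C\|g\|_s .$$

So (10) holds with $g$ in place of $g_m$, and it remains to treat $g-g_m$.

We have $\|\Pi_if\|_s\le C4^{i/r}\|f\|_1$. With $z=\max(i-m,0)$, it follows that

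$$\|d_i(g-g_m)\|_s\le2\|\Pi_{m+z}(g-g_m)\|_s\le2\|g_{m+z}-g_m\|_s+C\tau_{m+z}.$$

Now $\sum_m\|g_{m+z}-g_m\|_s^s\le z\|g\|_s^s$. For fixed $z$, the right side above therefore has $\ell^\rho$ norm $O(1+z)$ as a sequence in $m$. Sum against the geometric weights. □

*Proof of Theorem 1.* Fix an integer $w\ge0$. Let $\|J\|_{\mathcal J}\le1$, $n\in\Lambda_m$ and $\psi=\psi_{m+w}$. Write

$$\begin{aligned}D_n(J,g)-\nu_n(\psi_mg_m)={}&D_n(J,g-g_m)+D_n(J-\psi,g_m)+\nu_n((\psi-\psi_m)g_m)\\&+R_n(\psi,g_m-\Pi_mg_m)+R_n(\psi,\Pi_mg_m).\end{aligned}$$

Call these terms $S_1,\dots,S_5$. All bounds below are uniform in $J$ and in $n\in\Lambda_m$.

By Lemma 4, almost surely $L_n(J,g-g_m)=0$ for all large $m$. Also $\|\psi_m\|_\infty\le C4^{(1/r-\theta)m}$. For $s=p$ this is Lemma 1, and for $s>p$ it follows by summing the bounds for $\|\chi_j\|_\infty$ given by (3) and (4). Hence eventually

$$|S_1|\le\|J-\psi_m\|_r\|g-g_m\|_s+\|\psi_m\|_\infty\|g-g_m\|_1\le C4^{-\theta m}(\|g-g_m\|_s+\tau_m),$$

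which is $o(4^{-\theta m})$.

By Hölder's inequality and the ordinary strong law for $|g|^s$, almost surely for large $m$,

$$|S_2|\le C4^{-\theta(m+w)}\|g\|_s,$$

with $C$ independent of $w$.

In the remaining terms constants may depend on $w$. By (2) and (4), $|\psi-\psi_m|_m+\|\lambda_m\psi'\|_r\le C4^{-\theta m}$. So (7) and (9) give

$$|S_3|+|S_4|\le C4^{-\theta m}\{W_{mm}(g_m)+U_m(g_m-\Pi_mg_m)\}.$$

The expression in braces tends to zero almost surely, by Lemmas 2(ii), 3(iii) and 4.

For $S_5$, write $\Pi_mg_m=\sum_{i\le m}h_i$ with $h_i=d_ig_m$. Given $i$, choose $j=m-\lfloor(m-i)/s\rfloor\in[i,m]$. Then

$$R_n(\psi,h_i)=R_n(\psi_j,h_i)+D_n(\psi-\psi_j,h_i)-\nu_n((\psi-\psi_j)h_i).$$

Since $\psi-\psi_j=(\psi-\psi_m)+\sum_{j<l\le m}\chi_l$, it follows from (4), (7) and (9) that

$$|R_n(\psi,h_i)|\le C\Big\{2^{j-m}4^{-\theta j}U_m(h_i)+4^{-\theta j}V_m(h_i)+\sum_{l=j}^m4^{-\theta l}W_{ml}(h_i)\Big\}.$$

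By Lemmas 2(iii) and 3(ii), the $[\cdot]_\rho$ norm of the right side is at most

$$C4^{-\theta m}\|h_i\|_s\Big\{2^{-(1-2\theta)(m-i)/s}+\sum_{l=j}^m2^{-(1-2\theta)(m-l)}2^{-(l-i)/(2s)}\Big\}\le C4^{-\theta m}2^{-\eta(m-i)}\|h_i\|_s,$$

where $\eta=(1-2\theta)/(2s)>0$. Summing over $i$ and using (10), we get $S_5=o(4^{-\theta m})$ almost surely. Now let $w\to\infty$. □

## 3. Necessary and Sufficient Conditions for the Strong Law.

Let $b_{N,i}(t)=\binom Ni t^i(1-t)^{N-i}$, and let

$$B_nJ=\sum_{i=1}^nc_{ni}\,b_{n-1,i-1}$$

be the Kantorovich polynomial of $J$. Since $\xi_{ni}$ has density $nb_{n-1,i-1}$,

$$ED_n(J,g)=\int_0^1(B_nJ-J)g.\tag{11}$$

Hoeffding (1973) used polynomials of Bernstein type in a similar way to study the centering of rank statistics.

**THEOREM 2.** *Let $1<p<2$, $p\le s<\infty$ and $J\in L^r$. The following are equivalent.*

(a) *$D_n(J,g)=o(n^{-\theta})$ almost surely, for every $g\in L^s$.*

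(b) *$n^\theta D_n(J,g)$ is bounded in probability, for every $g\in L^s$.*

(c) *$J\in\mathcal J(p,s)$.*

(d) *$\|B_nJ-J\|_r=O(n^{-\theta})$, and $J$ is bounded if $s=p$.*

The assumption $J\in L^r$ is needed for $\int Jg$ to exist for all $g\in L^s$. The equivalence of (c) and (d) belongs to approximation theory (Ditzian and Totik 1987, Chapter 9), and the last step below is the iteration of Berens and Lorentz (1972). The new assertion is their equivalence with (a) and (b).

*Proof.* Clearly (a) implies (b).

*Step 1: (c) implies (a).* We may assume $\|J\|_{\mathcal J}\le1$. By Theorem 1 it suffices to treat $\nu_n(\psi_mg_m)$.

If $s>p$, then by (4) and (7),

$$4^{\theta m}\max_{n\in\Lambda_m}|\nu_n(\psi_mg_m)|\le C\sum_{j\le m}4^{\theta(m-j)}W_{mj}(g_m).\tag{12}$$

As $\beta-\alpha>\theta$, Lemma 2(ii) bounds the $[\cdot]_a$ norm of the right side by $C4^{-\alpha m}\|g_m\|_a$. This sequence is in $\ell^a$.

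If $s=p$, then $|\psi_m|\le1$. By Doob's inequality, the left side of (12) has second moment at most $C4^{m(1-2/p)}\|g_m\|_2^2$. This is summable by Lemma 4.

*Step 2: a moment bound, and (c) implies (d).* We claim that

$$[D_n(J,g)]_s\le C4^{-\theta m}\|J\|_{(m)}\|g\|_s,\qquad n\in\Lambda_m.\tag{13}$$

Write

$$D_n(J,g)=D_n(J-\psi_m,g)+R_n(\psi_m,g)+\nu_n(\psi_mg).$$

The first term is handled by Hölder's inequality and (4). The second is handled by (4), (9) and Lemma 3(i).

If $s>p$, then (4), (7) and Lemma 2(i) bound the norm of the third term by

$$C\|J\|_{(m)}\|g\|_s\sum_{j\le m}4^{-\theta j}4^{-\beta(s)(m-j)},$$

which suffices because $\beta(s)>\theta$. If $s=p$, then (6) bounds it by $Cn^{-\theta}\|J\|_\infty\|g\|_p$. This proves (13). By (11) and duality, (c) implies (d).

*Step 3: consequences of (b).* The map $g\mapsto D_n(J,g)$ is linear and continuous from $L^s$ to $L^1(P)$. Given $\varepsilon>0$, the sets

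$$\{g:\sup_nP(n^\theta|D_n(J,g)|>k)\le\varepsilon/2\},\qquad k\ge1,$$

are therefore closed. Under (b) they cover $L^s$, so by Baire's theorem one of them contains a ball. Taking differences, we obtain

$$P(|D_n(J,g)|>C_\varepsilon n^{-\theta}\|g\|_s)\le\varepsilon\quad\text{for all }n\text{ and }g.\tag{14}$$

Let $G$ be a set of measure $1/(2n)$ and let $g=1_G\operatorname{sgn}J$. With probability at least $1/2$ we have $L_n(J,g)=0$. So (14), with $\varepsilon=1/4$, gives

$$\int_G|J|\le C_J|G|^{\theta+1/s}.\tag{15}$$

When $s=p$ the exponent is 1, and hence $J$ is bounded. Thus $\|J\|_{(m)}<\infty$ for each $m$, in all cases.

Now (14) and Hölder's inequality give

$$|ED_n(J,g)|\le C_\varepsilon n^{-\theta}\|g\|_s+\varepsilon^{1/r}[D_n(J,g)]_s .$$

Use (11), (13) and duality, and rename $\varepsilon$. For every $\varepsilon>0$ there is then a constant $C'_\varepsilon$ such that

$$\|B_nJ-J\|_r\le4^{-\theta m}(C_\varepsilon'+\varepsilon\|J\|_{(m)}),\qquad n=4^m,\ m\ge1.\tag{16}$$

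Condition (d) also implies (16) and the finiteness of each $\|J\|_{(m)}$. It remains to deduce (c) from these two facts.

*Step 4: the iteration.* We use the standard inequalities, valid for $n\ge2$,

$$\|\varphi(B_nf)'\|_r\le C\sqrt n\,\|f\|_r,\qquad\|\varphi(B_nf)'\|_r\le C\|\varphi f'\|_r,\tag{17}$$

the second for absolutely continuous $f$. We include their proofs.

Let $N=n-1$. From $\varphi^2b_{N,i}'=(i-Nt)b_{N,i}$ we get $\sum_i\varphi|b_{N,i}'|\le\sqrt N$. For $0<i<N$, Cauchy–Schwarz and integration by parts give

$$\Big(\int\varphi|b_{N,i}'|\Big)^2\le\int b_{N,i}\int(i-Nt)b_{N,i}'=\frac N{(N+1)^2}\le\frac1N .$$

For $i=0$, the function $|b'_{N,0}|$ is a probability density with mean $1/(N+1)$, so the bound $1/N$ holds again. The case $i=N$ is symmetric. This proves the first inequality in $L^\infty$ and in $L^1$, and interpolation gives it in $L^r$.

For the second inequality, note that

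$$(B_nf)'=(n-1)\sum_{i=1}^{n-1}b_{n-2,i-1}\int f'(u)(1-|nu-i|)_+\,du .$$

By concavity, $(1-|nu-i|)_+\le\varphi(u)/\varphi(i/n)$. Also $\varphi^2b_{n-2,i-1}\le2\varphi^2(i/n)\,b_{n,i}$. Hence

$$\varphi|(B_nf)'|\le\sum_{i=1}^{n-1}(b_{n,i}+b_{n-2,i-1})\;n\int_{(i-1)/n}^{(i+1)/n}\varphi|f'|,$$

and Jensen's inequality completes the proof of (17).

Take $n=4^m$ and apply (17) to $J-\psi_m$ and to $\psi_m$. By Lemma 1, $\|\varphi(B_nJ)'\|_r\le C2^mK(J,2^{-m})$. Using $B_nJ$ as a competitor in $K(J,2^{-m-w})$, we obtain from (16)

$$4^{\theta(m+w)}K(J,2^{-m-w})\le4^{\theta w}C_\varepsilon'+4^{\theta w}(\varepsilon+C2^{-w})\|J\|_{(m)}.$$

Since $2\theta<1$, we may choose $w$, and then $\varepsilon$, so that the last coefficient is at most $1/2$. Then for all $m$,

$$\|J\|_{(m+w)}\le\|J\|_{(w)}+4^{\theta w}C_\varepsilon'+\tfrac12\|J\|_{(m+w)}.$$

So $\sup_m\|J\|_{(m)}<\infty$, which is (c). □

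**Example 1.** If $J$ is Hölder of order $2-2/p$, then $\omega(J,\delta)=O(\delta^{2\theta})$. So (1) holds for every $g\in L^p$. By comparison, condition (D) of Bose (1996) asks for a Hölder derivative.

The order $2-2/p$ cannot be lowered, whatever finite moment is assumed. For $0<\gamma<2\theta$, the function

$$J(t)=\sum_{k\ge1}2^{-k\gamma}\cos(2^{k+1}\pi t)$$

is Hölder of order $\gamma$. Writing $J=(J-\psi)+\psi$ and integrating by parts gives

$$\tfrac14\,2^{-k\gamma}=\int_{1/4}^{3/4}J(t)\cos(2^{k+1}\pi t)\,dt\le CK(J,2^{-k}).$$

So for every $s\in[p,\infty)$ there is a $g\in L^s$ for which $n^\theta D_n(J,g)$ is unbounded in probability. □

**Example 2.** For the trimming score $J=1_{[u_0,1-u_0]}$ with $0<u_0<1/2$, we have $\omega(J,\delta)\asymp\delta^{1/r}$. Hence (1) holds for all $g\in L^s$ if and only if

$$s\ge\frac p{2-p}.$$

When $g$ is not assumed monotone, trimming thus raises the moment requirement above that of the sample mean. □

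**Example 3.** Let $\gamma=1/p-1/s=1/r-\theta\ge0$. Suppose that $J$ is locally absolutely continuous and

$$|J|\le C_0\varphi^{-2\gamma},\qquad|J'|\le C_0\varphi^{-2\gamma-2}.\tag{18}$$

For $\delta\le1/2$, let $\psi$ be continuous, equal to $J$ on $[\delta^2,1-\delta^2]$, and constant on each remaining interval. Then

$$K(J,\delta)\le CC_0\Big\{\Big(\int_0^{\delta^2}t^{-\gamma r}dt\Big)^{1/r}+\delta\Big(\int_{\delta^2}^1t^{-(\gamma+1/2)r}dt\Big)^{1/r}\Big\}\le CC_0\delta^{2\theta}.$$

So $\|J\|_{\mathcal J}\le CC_0$.

Together with (15), this shows that the score $t^{-c}$, $0<c<1/r$, satisfies (1) for all $g\in L^s$ exactly when $c+1/s\le1/p$. The corresponding inequality in Bose's condition (C2) is strict.

The normal score $\Phi^{-1}$ of the Q–Q plot satisfies (18) for every $s>p$, but it is unbounded. So it satisfies (1) for all $g\in L^s$ exactly when $s>p$. □

**Example 4.** Theorem 2 fails for $s=\infty$, $r=1$. Let $g(t)=\operatorname{sgn}(t-1/2)$ and $J(t)=|t-1/2|^{2\theta-1}g(t)$. Linear interpolation across $|t-1/2|\le\delta$ shows that $K(J,\delta)=O(\delta^{2\theta})$. However,

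$$D_n(J,g)=-\theta^{-1}|\Gamma_n(1/2)-1/2|^{2\theta}.$$

By the law of the iterated logarithm, $\limsup n^\theta|D_n(J,g)|=\infty$ almost surely. □

## 4. Scores Which Depend on the Sample Size.

Bose's Theorem 2 allows a different score for each $n$. At $s=p$ this changes the answer.

**THEOREM 3.** *Let $1<p<2$.*

(i) *If $p<s<\infty$ and $g\in L^s$, then $\sup_{\|J\|_{\mathcal J(p,s)}\le1}|D_n(J,g)|=o(n^{-\theta})$ almost surely.*

(ii) *Let $(J_n)$ be a nonrandom bounded sequence in $\mathcal J(p,p)$. If $\int|g|^p\log^{p-1}(2+|g|)<\infty$, then $D_n(J_n,g)=o(n^{-\theta})$ almost surely.*

(iii) *Let $\phi\ge0$ satisfy $\phi(x)=o(\log^{p-1}x)$ as $x\to\infty$. There are a function $g\ge0$ with $\int g^p(1+\phi(g))<\infty$ and a nonrandom sequence of $C^\infty$ scores $J_n$, bounded in $\mathcal J(p,p)$, such that*

$$\limsup_n n^\theta|D_n(J_n,g)|=\infty\quad\text{almost surely.}$$

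*Moreover, $0\le J_n\le1$, and $g$ is a step function on each compact subinterval of $(0,1)$.*

*Proof.* (i) This follows from Theorem 1 and (12), since the right side of (12) does not involve $J$.

(ii) By Theorem 1, it suffices to show that $\nu_n(f_ng)=o(n^{-\theta})$ almost surely for nonrandom functions with $|f_n|\le1$. We use the truncation method familiar from weighted sums; compare Cuzick (1995).

Fix $\delta>0$ and let $x_n=\delta n^{1/p}/\log(n+8)$, which increases with $n$. Put $e_n=\int|g|1(|g|>x_n)$. The inequality $x_n<y$ implies $n\le C_\delta(y\log(2+y))^p$. Therefore

$$\sum_nn^{-1/p}e_n\le C_\delta\int|g|^p\log^{p-1}(2+|g|)<\infty .$$

As $e_n$ decreases, $e_n=o(n^{-\theta})$. By Kronecker's lemma, used as in Bose's Theorem 1,

$$P_n\big(|g|1(|g|>x_n)\big)\le n^{-1}\sum_{i\le n}|g(\xi_i)|1(|g(\xi_i)|>x_i)=o(n^{-\theta})\quad\text{almost surely.}$$

For the remaining part, dominated convergence gives

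$$n\int g^21(|g|\le x_n)=o\big(nx_n^{2-p}\log^{1-p}x_n\big)=o(n^{2/p}/\log n).$$

By Bernstein's inequality,

$$P\big(|\nu_n(f_ng1(|g|\le x_n))|>4\delta n^{-\theta}\big)\le2n^{-3+o(1)}.$$

Apply the Borel–Cantelli lemma and let $\delta\to0$.

(iii) Take integers $q_v\ge2$ with $q_{v+1}>2q_v$, to be chosen below. Put $N_v=32^{q_v}$ and $y_v=vN_v^{1/p}/q_v$. For $q_v<k\le2q_v$, let

$$G_k=\big(\tfrac32\,2^{-k},\ \tfrac32\,2^{-k}+N_v^{-1}\big]\subset2^{-k}[1.5,1.6].$$

Let $g=y_v$ on these intervals, for each $v\ge1$, and let $g=0$ elsewhere. Then

$$\int g^p(1+\phi(g))=\sum_vv^pq_v^{1-p}(1+\phi(y_v)).$$

For fixed $v$, we have $\log y_v\asymp q_v$ as $q_v\to\infty$. So we can choose the $q_v$ successively to make the $v$th term at most $2^{-v}$.

Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$, supported in $(1,2)$ and equal to 1 on $[1.5,1.6]$. As $n$ runs through $N_v<n\le N_v+2^{q_v}$, let $J_n$ run through all the functions

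$$\sum_{k\in S}\chi(2^kt),\qquad S\subset\{q_v+1,\dots,2q_v\}.$$

For all other $n$, put $J_n=0$. Then $0\le J_n\le1$ and $|J_n'(t)|\le C/t$. By Example 3 with $\gamma=0$, the sequence is bounded in $\mathcal J(p,p)$.

Let $S(v)$ be the random set of those $k\in(q_v,2q_v]$ for which $G_k$ contains none of $\xi_1,\dots,\xi_{2N_v}$. Each of these events has probability $(1-1/N_v)^{2N_v}\ge1/8$, and any two of them are negatively correlated. By Chebyshev's inequality, $P(|S(v)|<q_v/16)\le C/q_v$, which is summable. So almost surely $|S(v)|\ge q_v/16$ for all large $v$.

Let $n=n(v)\in(N_v,2N_v]$ be the index corresponding to $S(v)$. By the Chung–Smirnov law, almost surely for all large $v$,

$$\sup_u|Q_n(u)-u|\le n^{-0.45}\le4^{-q_v}/10 .$$

If $J_n(u)\ne0$, then $u\in2^{-k}(1,2)$ for some $k\in S(v)$, and so $Q_n(u)\in2^{-k}(0.9,2.1)$. On this interval $g$ vanishes outside $G_k$, and $G_k$ contains no observation. Thus $L_n(J_n,g)=0$. On the other hand,

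$$\int J_ng=|S(v)|\,y_v/N_v\ge vN_v^{-\theta}/16 .$$

Hence $n^\theta|D_n(J_n,g)|\ge v/16$ for all large $v$. □

**Remark 1.** Bose centers at $\int\bar Jg$, where the bar denotes averaging over the intervals $((i-1)/n,i/n]$. For $n\in\Lambda_m$, (2) and (4) give

$$\|J-\bar J\|_r\le2\|J-\psi_m\|_r+n^{-1}\|\psi_m'\|_r\le Cn^{-\theta}\|J\|_{\mathcal J}.$$

Since $\int(J-\bar J)g=\int(J-\bar J)(g-\bar g)$ and $\|g-\bar g\|_s\to0$, the two centerings differ by $o(n^{-\theta})$, uniformly on bounded subsets of $\mathcal J$. So the sufficiency part of Theorem 2, and all of Theorem 3, also hold with his centering. □
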